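# Sharp Bounds on the ISS Gain of Linear Tracking MPC with Avoidance Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking model predictive control (MPC) with an avoidance penalty has been analyzed through input-to-state stability (ISS) with respect to a bound $S$ on the avoidance cost. This work determines how small the ISS gain can be. We consider constrained square linear plants with positive definite weights, an admissible and unpenalized target, and globally optimal solutions. For static regions, the gain vanishes for every $S$ as the horizon $N$ grows if and only if, at every other steady state, the offset cost exceeds the optimal cost of reaching the target. Otherwise, for large enough $S$, a single convex region stalls the controller at every horizon. For a quadratic offset cost, an interior target and small $S$, the test is one generalized eigenvalue $\theta$. The optimal gain has order $\sqrt S$ if $\theta\ge1$ and is $O(\sqrt{S/N})$ if $\theta<1$. The latter order is attained by every single-input plant with a real zero larger than one. When the regions change between samples, a joint spectral radius replaces $\theta$, except possibly at the critical value one. Two analytical examples illustrate the thresholds.

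## 1. Introduction

Tracking MPC optimizes an artificial steady state together with the inputs, and an offset cost draws that steady state toward the target (Limon et al., 2008; Ferramosca et al., 2009). Santos et al. (2024a) added a penalty on the predicted and artificial outputs that lie in regions to be avoided. Following Alessandretti et al. (2017), they treated this cost as a disturbance of size at most $S$. Their Theorem 2 states the estimate
$$\|x(k)-x_s\|\le\beta(\|x(0)-x_s\|,k)+\gamma(S),$$
and Santos et al. (2024b) extended the approach to nonlinear plants. Since the state constraints are compact, the content of such an estimate lies in the size of $\gamma$. To our knowledge, the best possible gain has not been determined.

Among works with hard avoidance constraints, Soloperto et al. (2023) proved convergence to a *non-transitory* set-point, near which no change of artificial reference is guaranteed to lower the cost. They also observed that a heavier offset cost overcomes larger obstacles. Theirs is the closest earlier description of deadlocks, and it is implicit and depends on the environment. J. Köhler et al. (2025) and Lorenzen et al. (2025) exhibit deadlocks numerically and remove them by adding a path to the optimization problem. Both note that penalty schemes lack a convergence guarantee. The latter also ask how obstacle size, horizon and local minima are related.

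Among works without obstacles, M. Köhler et al. (2023) recover infinite-horizon performance by scaling the offset cost at least linearly with $N$. For the avoidance gain we find instead a finite threshold that does not depend on $N$.

Under the assumptions of Section 2, this work provides:

1. A necessary and sufficient condition for the gain to vanish as $N\to\infty$ with static regions, and the bound $O(\sqrt{S/N})$ when the condition holds with a margin.
2. An explicit set describing where static regions can hold the output for long horizons, with a converse for strictly convex offset costs.
3. For quadratic offset costs, interior targets and small $S$, matching lower bounds, an exact long-horizon constant for semialgebraic penalties, and a second threshold for changing regions.

The lower bounds also give a counterexample to Lemma 1 of Santos et al. (2024a). Our upper bounds do not use that lemma.

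Section 2 poses the problem and Section 3 solves it. Section 4 draws consequences, Section 5 gives two examples, and Section 6 concludes.

### Notation and definitions

We write $\|x\|_P^2=x'Px$ and $t_+=\max\{t,0\}$. For a state-input pair $w=(x,u)$, let $|w|^2=\|x\|_Q^2+\|u\|_R^2$. The letter $c$ denotes a positive constant that may change between occurrences. It depends on the plant, constraints, weights, offset cost and target, but not on $N$, $S$ or the regions. Constants with subscript $N$ may also depend on $N$ and $S$.

## 2. Problem Description

Consider the plant
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\tag{1}$$
with $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. A trajectory is *admissible* if $(x(k),u(k))$ stays in a given compact convex polyhedron $Z$.

**Assumption 1.** The pair $(A,B)$ is controllable, $B$ has full column rank, and $\begin{bmatrix}A-I&B\\C&D\end{bmatrix}$ is nonsingular.

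Each output $z$ then has a unique equilibrium $w_z=(Mz,u_z)$. It is linear in $z$, and $M$ is injective.

**Assumption 2.** The artificial output ranges over a polytope $Y_r$ with $w_z\in\operatorname{int}Z$ for all $z\in Y_r$. The target belongs to $Y_r$ and is translated to $0$. The weights satisfy $Q,R>0$. The offset cost $V_{of}:\mathbb R^m\to\mathbb R_{\ge0}$ is convex and vanishes exactly at $0$.

**Assumption 3.** The matrix $A_K=A+BK$ is Schur and $P=A_K'PA_K+Q+K'RK$. The terminal set $\Omega\subset\mathbb R^n\times Y_r$ is closed and contains $(Mz,z)$ for every $z\in Y_r$. It is admissible and invariant under $u=K(x-Mz)+u_z$.

This includes the terminal equality constraint.

A *scene* is a continuous function $\varphi:\mathbb R^m\to[0,1]$ with $\varphi(0)=0$. Its *region* is $\{\varphi>0\}$. For $S>0$, put
$$s=S/(N+2).$$
The function $s\varphi$ is the total penalty $\sum_i\mu_iF(\cdot,O_i)$ of Santos et al. (2024a).

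A *plan* from $x$ consists of $N$ admissible inputs and an artificial output $y_a$ with $(x(N),y_a)\in\Omega$. We continue it for $j\ge N$ with the terminal law. The terminal cost $\|x(N)-My_a\|_P^2$ equals the cost of this continuation, so the controller of Santos et al. (2024a) minimizes
$$V_N=\sum_{j\ge0}|w(j)-w_{y_a}|^2+V_{of}(y_a)+s\Big[\varphi(y_a)+\sum_{j=0}^N\varphi(y(j))\Big].\tag{2}$$
The first sum is the *dynamic term*. The last term is the *avoidance cost*, which lies in $[0,S]$.

The closed loop starts at a feasible state and applies the first input of any global minimizer. We denote the optimal value by $V$, the optimal artificial output by $a$, and the first stage cost by $\ell=|w(0)-w_a|^2$. Shifting the optimal plan gives recursive feasibility and
$$V(k+1)\le V(k)-\ell(k)+\sigma.\tag{3}$$
For a *static* scene, (3) holds with $\sigma=s$, because the shift adds only one penalized sample. For *changing* scenes, where an arbitrary scene $\varphi_k$ is used throughout the prediction made at time $k$, it holds with $\sigma=S$.

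Let $\gamma_N(S)$ be the infimum of the numbers $g\ge0$ for which some $\mathcal{KL}$-function $\beta$ satisfies
$$\|x(k)\|\le\beta(\|x(0)\|,k)+g\tag{4}$$
for all static scenes and all closed-loop trajectories. Here $\beta$ may depend on $N$ and $S$. Define $\tilde\gamma_N(S)$ in the same way for changing scenes. The target minimizes the sum of the offset and avoidance costs, so it is the steady state $x_s$ of the estimate in Section 1.

**Problem.** Determine how the optimal gains $\gamma_N(S)$ and $\tilde\gamma_N(S)$ depend on $S$, on $N$ and on the offset cost.

## 3. Gain Analysis

The answer is expressed through the obstacle-free transfer cost
$$W(x,z)=\inf\Big\{\sum_{j\ge0}|w(j)-w_z|^2:\ w\text{ admissible},\ x(0)=x\Big\}.$$
Assumptions 1 to 3 hold in all statements below.

**Theorem 1 (Gain dichotomy).**

(i) $\lim_{N\to\infty}\gamma_N(S)=0$ for every $S>0$ if and only if
$$V_{of}(y)>W(My,0)\quad\text{for all }y\in Y_r\setminus\{0\}.\tag{5}$$

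(ii) If $V_{of}(y)\ge(1+\nu)W(My,0)$ on $Y_r$ for some $\nu>0$, then $\gamma_N(S)\le c\sqrt{S/N}$ for all $S>0$ and $N\ge n$.

(iii) Suppose $V_{of}(y)\le W(My,0)$ at some $y\in Y_r\setminus\{0\}$. There are a bounded convex set $O$ and a number $S_y$ with the following property. For every $S\ge S_y$ and every $N\ge1$, some static scene with region $O$ makes resting at $w_y$ an optimal plan, with zero avoidance cost. If the inequality is strict, this is the only optimal plan and $0\notin\overline O$.

The avoidance cost counts the penalty $N+2$ times, whereas a transfer to the target pays it a bounded number of times. Only steady states therefore feel the full height $S$. This suggests the *trap set*
$$\Lambda(S)=\{y\in Y_r:\ V_{of}(y)\le W(My,0),\ \ G(y)\le S\},\tag{6}$$
$$G(y)=V_{of}(y)-\min_{z\in Y_r}\{W(My,z)+V_{of}(z)\}.$$
The first inequality says that heading for the target does not pay. The second says that a penalty of height $S$ can cancel the benefit of every other move.

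**Theorem 2 (Trap set).** Fix $S,\varepsilon>0$ and consider static scenes.

(i) There are $N_0$ and $c_\varepsilon$, independent of the scene, such that for $N\ge N_0$ the times with $\operatorname{dist}(y(k),\Lambda(S))>\varepsilon$ have upper density at most $c_\varepsilon/N$ along every trajectory.

(ii) If $V_{of}$ and $\varphi$ are semialgebraic, there is $N_0$, depending on $\varphi$, such that for $N\ge N_0$ every trajectory satisfies $\limsup_k\operatorname{dist}(y(k),\Lambda(S))\le\varepsilon$.

(iii) Let $V_{of}$ be strictly convex, and let $y^*\in Y_r$ satisfy both inequalities in (6) strictly. There is a piecewise affine scene, independent of $N$ and $\varepsilon$, whose region is one open convex polytope at positive distance from the target, with the following property. For all large $N$, every trajectory starting in an $N$-independent neighborhood of $My^*$ satisfies $\|y(k)-y^*\|\le\varepsilon$ for all $k$.

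For $V_{of}(y)=\|y\|_T^2$ with $T>0$, these objects become explicit near the target. Let $P_\infty$ and $K_\infty$ be the Riccati matrix and optimal gain of $(A,B,Q,R)$, and set
$$A_\infty=A+BK_\infty,\qquad \Pi=M'P_\infty M,\qquad H=\Pi+T,\qquad\theta=\lambda_{\max}(T^{-1}\Pi).$$

**Theorem 3 (Quadratic offset cost).** Let $V_{of}(y)=\|y\|_T^2$ and $0\in\operatorname{int}Y_r$. There is $S_0>0$, independent of $N$, such that the following hold for $0<S\le S_0$.

(i) $\Lambda(S)=\{y:\ y'Ty\le y'\Pi y,\ \ y'TH^{-1}Ty\le S\}$.

(ii) For all $N\ge n$,
$$\sqrt S/c\le\gamma_N(S)\le c\sqrt S\ \text{ if }\theta\ge1,\qquad\gamma_N(S)\le c\sqrt{S/N}\ \text{ if }\theta<1.$$

(iii) With $\varphi$ ranging over static semialgebraic scenes,
$$\sup_\varphi\ \limsup_{N\to\infty}\ \sup_{\text{trajectories}}\ \limsup_{k\to\infty}\|y(k)\|_T^2=\begin{cases}(1+\theta)S,&\theta>1,\\0,&\theta<1.\end{cases}$$

(iv) If $m=1$ and the plant has a real zero $\zeta>1$, then for every $T$ one has $\gamma_N(S)\ge\sqrt{S/N}/c$ for all large $N$.

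The quantity in (iii) thus jumps from $0$ to $2S$ as $\theta$ crosses one.

Changing regions can also excite the dynamics. Consider the matrices
$$\Phi(\Delta)=A_\infty+(I-A_\infty)M\,\Gamma(\Delta),\qquad\Gamma(\Delta)=H^{-1/2}(I+\Delta)H^{-1/2}M'P_\infty,$$
for $\Delta\in\mathbb R^{m\times m}$ with $\|\Delta\|\le1$. Their joint spectral radius is $\hat\rho=\lim_h\sup\|\Phi(\Delta_h)\cdots\Phi(\Delta_1)\|^{1/h}$.

**Theorem 4 (Changing scenes).** Under the hypotheses of Theorem 3, there is $S_0>0$ such that $\tilde\gamma_N(S)\le c\sqrt S$ for $0<S\le S_0$ and $N\ge n$. For these $S$:

(i) If $\hat\rho<1$, then $\tilde\gamma_N(S)\le c\sqrt{S/N}$ for all $N\ge n$.

(ii) If $\hat\rho>1$, then $\tilde\gamma_N(S)\ge\sqrt S/c$ for all large $N$.

The proofs rest on five lemmas, which are proved in the Appendix. The first three compare (2) with an optimization over the artificial output alone. The last two turn this comparison into ISS estimates.

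**Lemma 1 (Transfer cost).** The function $W$ is jointly convex. There is $r>0$ such that the following hold on $X'\times Y'$, where $X'$ and $Y'$ are the closed $r$-neighborhoods of $MY_r$ and $Y_r$.

(a) $\|x-Mz\|^2/c\le W(x,z)\le c\|x-Mz\|^2$, and $W$ has a subgradient at $(x,z)$ of norm at most $c\|x-Mz\|$. In particular, $W$ is Lipschitz on $X'\times Y'$.

(b) If $\|x-Mz\|\le r$, some admissible trajectory from $x$ rests at $w_z$ from time $n$ on and has dynamic term at most $c\|x-Mz\|^2$.

(c) For each $\eta>0$ there is $L_\eta$ such that, for $N\ge L_\eta$, any $S$ and any scene, every $x\in X'$ is feasible and
$$V\le(1+\eta)W(x,z)+V_{of}(z)+S\varphi(z)+L_\eta s\quad\text{for all }z\in Y_r.\tag{7}$$

**Lemma 2 (Long-horizon limit).** Fix $S$ and $\varphi$, and let $U=V_{of}+S\varphi$. Uniformly over $x\in X'$ and optimal plans, as $N\to\infty$,
$$\max\{\ell,W(x,a)\}+U(a)-o(1)\le V\le\min_{z\in Y_r}\{W(x,z)+U(z)\}+o(1).$$

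**Lemma 3 (Slow states).** Fix $S$. Consider optimal plans for horizons $N_i\to\infty$ and scenes $\varphi_i$, with $\ell_i\to0$ and $a_i\to y$. Then $y\in\Lambda(S)$. If all $\varphi_i$ equal $\varphi$, then also $V_i\to U(y)$ and
$$y\in\Sigma:=\{y\in Y_r:\ U(y)\le U(z)+c_1\|y-z\|^2\ \ \forall z\in Y_r\},$$
where $c_1$ is a constant with $W(My,z)\le c_1\|y-z\|^2$ on $Y_r\times Y_r$.

**Lemma 4 (Value and stage cost).** Suppose $V_{of}(z)\ge\|z\|^2/c$ on $Y_r$ and $N\ge n$. There is $\ell_0>0$, independent of $N$, $S$ and the scene, such that $\ell\le\ell_0$ implies:

(a) $V\le c(\ell+S)$.

(b) $V\le c(\ell+s)$, provided that $V_{of}(a)\ge(1+\nu)W(Ma,0)$. Here $c$ also depends on $\nu>0$.

**Lemma 5 (ISS bound).** For $N\ge n$, every feasible state satisfies $V\le c_N\|x\|^2+ns$. Suppose further that $V_{of}(z)\ge\|z\|^2/c$ on $Y_r$, that (3) holds with some $\sigma\ge s$, and that $V\le c(\ell+\sigma)$ whenever $\ell\le\ell_0$. Then, for some $\rho_N<1$,
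$$\|x(k)\|^2\le c_N\rho_N^k\|x(0)\|^2+c\sigma.$$
If $\sigma\le\ell_0/2$, a bound of the same form holds for $V(k)$.

**Proof (Theorem 1).** *(ii)* The hypothesis and Lemma 1(a) give $V_{of}(z)\ge\|z\|^2/c$. Apply Lemmas 4(b) and 5 with $\sigma=s$.

*(iii)* Let $v=V_{of}(y)$. Choose $\iota\in[0,1)$ with $(1-\iota)W(My,0)\ge v$. In the strict case, take $\iota>0$ and keep this inequality strict. Define
$$J(z)=(1-\iota)W(My,z)+V_{of}(z),\qquad O=\{z\in\operatorname{int}Y':J(z)<v\}.$$
The set $O$ is open, bounded and convex, and contains neither $y$ nor $0$. In the strict case, $0\notin\overline O$.

Let $d(z)=\operatorname{dist}(z,\mathbb R^m\setminus O)$, and let $b\ge v/r$ be a Lipschitz constant of $J$ on $\overline O$. Then
$$J(z)\ge v-b\,d(z)\quad\text{on }Y_r.\tag{8}$$
This is clear outside $O$. For $z\in O$, a nearest point $z'\notin O$ either has $J(z')\ge v$, or lies on $\partial Y'$, in which case $d(z)\ge r$.

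Define the scene by
$$s\varphi(z)=\min\{s,\,4b\,d(z)\},$$
and put $\delta=s/(4b)$. Resting at $w_y$ costs $v$. Consider any plan from $My$ with cost $V_N\le v$ and artificial output $z$. We show that $d:=d(z)$ is zero.

If $0<d\le2\delta$, then $s\varphi(z)\ge2bd$. By (8), $V_N\ge J(z)+2bd>v$, a contradiction.

Suppose $d>2\delta$. For each $j\le N$, either $\varphi(y(j))=1$ or $\|y(j)-z\|\ge d/2$. Each such sample therefore contributes at least $\min\{s,d^2/c\}$ to (2).

Let $j_1=\lceil N/2\rceil$, and let $D_1\le v$ be the sum of the first $j_1$ stage costs. Some $j<j_1$ has $\|x(j)-Mz\|^2\le cv/N$. If this bound is at most $r^2$, switching at time $j$ to the trajectory of Lemma 1(b) gives
$$W(My,z)\le D_1+cv/N.$$
Otherwise $v/N\ge1/c$, and the same inequality holds because $W$ is bounded on $X'\times Y'$. There are at least $N/2$ samples from $j_1$ to $N$, and $\varphi(z)=1$. Hence
$$V_N\ge v-bd-\frac{cv}N+s+\frac N2\min\{s,d^2/c\}.$$
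If the minimum equals $s$, these samples alone cost $Ns/2\ge S/6$. Otherwise, minimizing over $d$ gives $V_N\ge v+s-c(v+b^2)/N$. Since $s\ge S/(3N)$, both cases contradict $V_N\le v$ once
$$S\ge S_y:=c\,(v+b^2)\tag{9}$$
with a large enough $c$.

Thus $d=0$, and $V_N\ge J(z)+\iota W(My,z)\ge v+\iota W(My,z)$. Resting is therefore optimal. If $\iota>0$, then $z=y$ and the dynamic term vanishes, so the optimal plan is unique.

*(i)* If (5) fails, part (iii) gives $\gamma_N(S_y)\ge\|My\|>0$ for every $N$.

If (5) holds, then $\Lambda(S)=\{0\}$. Let $b_N$ be the supremum of $V$ over all scenes and optimal plans with $\ell\le2s$. By Lemma 3 and compactness, $a$ and $x$ tend to zero uniformly over these plans as $N\to\infty$. Then (7) with $z=0$ gives $b_N\to0$.

By (3), $V(k+1)\le\max\{V(k)-s,\,b_N+s\}$. With the first statement of Lemma 5, this yields
$$V(k)\le(c_N\|x(0)\|^2-ks)_++b_N+(n+1)s.$$
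Since $V\ge\ell+V_{of}(a)$, there is a $\mathcal K$-function $\alpha$, independent of $N$, with $\|x\|\le\alpha(V)$. Therefore $\gamma_N(S)\le\alpha(2b_N+2(n+1)s)\to0$. ∎

**Proof (Theorem 2).** *(i)* By Lemma 3 and compactness, there are $\delta>0$ and $N_0$ such that, for every scene,
$$N\ge N_0,\ \ \ell(k)\le\delta\quad\Longrightarrow\quad\operatorname{dist}(y(k),\Lambda(S))\le\varepsilon.\tag{10}$$
Summing (3) shows that the times with $\ell(k)>\delta$ have upper density at most $s/\delta$.

*(ii)* We adapt a critical-value argument from stochastic approximation (Benaïm, 1999). The set $\Sigma$ is semialgebraic by the Tarski–Seidenberg theorem, so it is a finite union of connected smooth manifolds (Bochnak et al., 1998). On $\Sigma$ we have $|U(y)-U(z)|\le c_1\|y-z\|^2$. Thus $U$ is constant on each manifold, and $U(\Sigma)$ is finite.

Choose $\tau\in(0,\delta/4]$ so that distinct elements of $U(\Sigma)$ differ by more than $4\tau$. Call the intervals $[v-\tau,v+\tau]$, $v\in U(\Sigma)$, *bands*. For large $N$ we have $s\le\tau$, and by Lemma 3 the value $V$ lies in a band whenever $\ell\le2s$. By (3), $V$ therefore drops by at least $s$ at each step outside the bands, and it never rises by more than $s$.

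As $V\ge0$, some band is visited infinitely often. Let $v$ be the center of the lowest such band. Eventually $V\le v+2\tau$. Eventually also $V\ge v-\tau$, because from below this level $V$ must descend into a lower band. Then (3) gives $\ell(k)\le4\tau\le\delta$ for all large $k$, and (10) applies.

*(iii)* Let $v=V_{of}(y^*)$ and $J(z)=W(My^*,z)+V_{of}(z)$. The compact convex set $E=\{z\in Y_r:J(z)\le v\}$ contains $y^*$ but not $0$. Enclose it in a bounded open convex polytope $\mathcal P$ with $0\notin\overline{\mathcal P}$. Let $\psi$ be a multiple of $\operatorname{dist}(\cdot,\mathbb R^m\setminus\mathcal P)$ with $\psi\ge2$ on $E$. Pick $g\in\partial V_{of}(y^*)$, and set
$$t(z)=g'(y^*-z),\qquad\varphi=\min\{1,\,2t_+/S,\,\psi\}.$$
The region is $\mathcal P\cap\{t>0\}$, and convexity gives $V_{of}+2t_+\ge v+|t|$.

The point $y^*$ is the unique minimizer of $J+S\varphi$ on $Y_r$, with value $v$. Indeed, $J>v$ outside $E$. On $E$ we have $S\varphi=\min\{S,2t_+\}$. Here $J+S>v$ because $G(y^*)<S$, and $J(z)+2t(z)_+\ge v+W(My^*,z)>v$ for $z\ne y^*$.

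On a small closed ball $\mathcal B$ centered at $y^*$, the function $U=V_{of}+2t_+$ is strictly convex and is minimized at $y^*$. From any other point of $\mathcal B\cap Y_r$, a short move toward $y^*$ lowers $U$ at first order. Hence $\Sigma\cap\mathcal B\subseteq\{y^*\}$.

By Lemma 2 and the uniqueness of the minimizer, there is $r_1\in(0,r]$ such that $a\in\mathcal B$ whenever $\|x-My^*\|\le r_1$ and $N$ is large. Consider
$$\mathcal T=\{x:\ \|x-My^*\|\le r_1,\ V\le v+\tau\}.$$
On $\mathcal T$, Lemma 2 gives $\ell+U(a)-v\le\tau+o(1)$. For small $\tau$ and large $N$, the pair $(x,u)$ is therefore so close to $w_{y^*}$ that $\|y-y^*\|\le\varepsilon$ and the next state is within $r_1$ of $My^*$.

If $\ell\ge s$, the value does not increase. If $\ell<s$, Lemma 3 gives $V\le v+\tau/2$ for large $N$, so the next value is at most $v+\tau$. Thus $\mathcal T$ is invariant. By Lemma 2 with $z=y^*$, it contains a fixed neighborhood of $My^*$ for all large $N$. ∎

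**Proof (Theorem 3).** For $z\in Y_r$ we have $W(x,z)\ge\|x-Mz\|_{P_\infty}^2$. Equality holds when $\|x-Mz\|$ is small, because the unconstrained optimal trajectory is then admissible.

*(i)* Taking $z=(1-t)y$ with a small fixed $t$ gives $G(y)\ge\|y\|^2/c$. Both sets in (i) therefore lie in a ball of radius $c\sqrt S$. For small $y$, we have $W(My,0)=y'\Pi y$, and the minimum defining $G$ is attained at the unconstrained minimizer $z=H^{-1}\Pi y\in Y_r$. Hence $G(y)=y'TH^{-1}Ty$.

*(ii)* Lemmas 4(a) and 5 with $\sigma=S$ give
$$\gamma_N(S)\le\tilde\gamma_N(S)\le c\sqrt S.\tag{11}$$

Let $\theta\ge1$, and apply Theorem 1(iii) to a small vector $y\neq0$ with $\Pi y=\theta Ty$. Since $O\subset\{V_{of}\le v\}$, Lemma 1(a) allows $b\le c\|y\|$. By (9), $S_y\le c\|y\|^2$. We may thus take $\|y\|=\sqrt S/c$, and the resting trajectory gives the lower bound.

Let $\theta<1$. The condition of Lemma 4(b) holds with $1+\nu=1/\theta$ whenever $a$ is small. By Lemma 4(a), $\|a\|^2\le c(\ell+S)$ when $\ell\le\ell_0$. After reducing $\ell_0$ and $S_0$, Lemmas 4(b) and 5 apply with $\sigma=s$.

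*(iii)* In coordinates where $T=I$ and $\Pi=\operatorname{diag}(\theta_i)$, the set $\Lambda(S)$ is given by
$$\sum_i(\theta_i-1)y_i^2\ge0,\qquad\sum_i\frac{y_i^2}{1+\theta_i}\le S.$$
It lies in $\{\|y\|_T^2\le(1+\theta)S\}$, and it equals $\{0\}$ if $\theta<1$. Theorem 2(ii) gives the upper bounds. If $\theta>1$, every eigenvector for $\theta$ with $0<\|y\|_T^2<(1+\theta)S$ satisfies both inequalities strictly. Theorem 2(iii) then gives the lower bound.

*(iv)* Since $\zeta$ is a zero and $(A,B)$ is controllable, some row vector $\omega$ satisfies $\omega(A-\zeta I)+C=0$ and $\omega B+D=0$. Hence
$$\omega x(j+1)=\zeta\,\omega x(j)-y(j),\qquad(\zeta-1)\,\omega Mz=z.$$
Take $\bar y>0$ with $T\bar y^2=s/2$, which lies in $Y_r$ for small $S_0$. For an integer $N_1\le N$, define
$$F=(-\infty,\bar y/4]\cup\{\bar y\},\qquad\delta=\bar y\,\zeta^{-N_1}/4,\qquad\varphi=\min\{1,\operatorname{dist}(\cdot,F)/\delta\}.$$
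Suppose a plan from $M\bar y$ costs less than $T\bar y^2$, the cost of resting. Then $y_a$ and $y(0),\dots,y(N)$ are all within $\delta$ of $F$.

If $|y_a-\bar y|\le\delta$, the plan costs at least $Ty_a^2+s|y_a-\bar y|/\delta\ge T\bar y^2$. So $y_a\le\bar y/2$. From $y(j)\le\bar y+\delta$, induction gives
$$(\zeta-1)\,\omega x(j)\ge\bar y-\delta(\zeta^j-1).$$
Thus $(\zeta-1)\,\omega(x(j)-My_a)\ge\bar y/4$ for $j\le N_1$, and the dynamic term is at least $N_1\bar y^2/c$. For a large fixed $N_1$ this is a contradiction. Resting is therefore optimal, and $\gamma_N(S)\ge\|M\bar y\|\ge\sqrt{s}/c$. ∎

**Proof (Theorem 4).** The first claim is (11). For any plan, put
$$e(j)=x(j)-My_a,\qquad\tilde u(j)=u(j)-u_{y_a}-K_\infty e(j).$$
Then $e(j+1)=A_\infty e(j)+B\tilde u(j)$ and $e(j)\to0$. The Riccati equation gives
$$\sum_{j\ge0}|w(j)-w_{y_a}|^2=\|e(0)\|_{P_\infty}^2+\sum_{j\ge0}\|\tilde u(j)\|_{R+B'P_\infty B}^2.\tag{12}$$
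The next closed-loop state is
$$x^+=A_\infty x+(I-A_\infty)Ma+B\tilde u(0).\tag{13}$$
Let $J(x,z)=\|x-Mz\|_{P_\infty}^2+\|z\|_T^2$ and $q=H^{-1/2}M'P_\infty x$. Then
$$J(x,z)-\|x\|_{P_\infty}^2=\|H^{1/2}z-q\|^2-\|q\|^2.\tag{14}$$
This is nonpositive exactly when $z=\Gamma(\Delta)x$ for some $\|\Delta\|\le1$.

*(i)* Suppose first that $V\le v_0$, where $v_0$ is a small constant. By (7) with $z=0$,
$$J(x,a)\le V\le(1+\eta)\|x\|_{P_\infty}^2+L_\eta s.$$
By (14), some $\|\Delta\|\le1$ satisfies $\|a-\Gamma(\Delta)x\|^2\le c(\eta\|x\|^2+L_\eta s)$.

To bound $\tilde u(0)$, let $2n\le L\le N$. Some $j_0\in[L/2,L]$ has $\|e(j_0)\|^2\le cV/L$. Since $A_\infty$ is Schur, also $\|A_\infty^{j_0}e(0)\|^2\le cV/L$. By controllability, we can replace $\tilde u(0),\dots,\tilde u(j_0-1)$ by a sequence that vanishes before time $j_0-n$, reaches the same $e(j_0)$, and has squared norm at most $cV/L$. Keep the rest of the plan.

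The new plan stays within $c\sqrt V$ of $w_a$, so it is admissible for small $v_0$. Its avoidance cost is at most $Ls$ larger. Optimality and (12) give $\|\tilde u(0)\|^2\le c(V/L+Ls)$.

Given $\varepsilon>0$, choose $\eta$ small and $L$ large. For all large $N$, (13) becomes
$$\|x^+-\Phi(\Delta)x\|\le\varepsilon\|x\|+c_\varepsilon\sqrt s.$$
Since $\hat\rho<1$, there is a norm in which all $\Phi(\Delta)$ contract by a common factor (Rota and Strang, 1960). Fix $\varepsilon$ small. If $V\le v_0$ from time $k_0$ on, then for some $\rho<1$,
$$\|x(k)\|\le c\rho^{k-k_0}\|x(k_0)\|+c\sqrt s\qquad(k\ge k_0).$$
For small $S_0$, Lemma 5 with $\sigma=S$ provides such a $k_0$, bounded in terms of $N$ and $S$, and with $k_0=0$ for small $x(0)$. As the states are bounded, (4) follows with $g=c\sqrt s$. The finitely many remaining horizons are covered by (11).

*(ii)* The joint spectral radius of a bounded family is the supremum of the $h$-th roots of the spectral radii of its products of length $h$ (Berger and Wang, 1992). By continuity, there are $t\in(0,1)$ and an $h$-periodic sequence $\Delta_k$ such that the system
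$$x^+=\big(A_\infty+t(I-A_\infty)M\Gamma(\Delta_k)\big)x\tag{15}$$
has a period map with spectral radius larger than one.

At time $k$, suppose $0<2\|x\|_{P_\infty}^2\le S$, and let $z=t\Gamma(\Delta_k)x$. By (14),
$$J(x,z)\le J(x,0)-(1/t-1)\|z\|_H^2.\tag{16}$$
For a small $\delta>0$, present the scene
$$\varphi_k=\frac{2\|x\|_{P_\infty}^2}{S}\,\min\Big\{1,\frac{\operatorname{dist}(\cdot,\{0,z\})}{\delta\|x\|}\Big\}.$$
Apply (7) with $2\|x\|_{P_\infty}^2$ in place of $S$. For small $S_0$ and large $N$, uniformly in $x$, this gives $V\le J(x,z)+\delta\|x\|^2$.

If $\operatorname{dist}(a,\{0,z\})\ge2\delta\|x\|$, each predicted sample pays either the full penalty or a stage cost of at least $\delta^2\|x\|^2/c$. For large $N$ this forces $V\ge2\|x\|_{P_\infty}^2$, contradicting (16) for small $\delta$.

So $a$ is within $2\delta\|x\|$ of a point $z'\in\{0,z\}$. By (12),
$$J(x,z')-J(x,z)+\|\tilde u(0)\|^2/c\le c\delta\|x\|^2.$$
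If $z'=0$, then (16) also gives $\|z\|^2\le c\delta\|x\|^2$. In both cases, $\|a-z\|+\|\tilde u(0)\|\le c\sqrt\delta\,\|x\|$. By (13), the closed loop follows (15) with relative error at most $c\sqrt\delta$.

Choose $\lambda>1$ below the spectral radius of the period map and different from the moduli of its eigenvalues. Split $x=x_1+x_2$ along the invariant subspaces with eigenvalue moduli above and below $\lambda$. In adapted norms and for small $\delta$, each perturbed period preserves the cone $\|x_1\|\ge\|x_2\|$ and multiplies $\|x_1\|$ by at least $\lambda$.

Hence arbitrarily small initial states are driven to $\|x\|_{P_\infty}^2>S/2$. Letting $x(0)\to0$ in (4) gives $g\ge\sqrt S/c$. ∎

## 4. Controller Properties

**Property 1 (Clearance for exact convergence).** Let $N\ge n$, and assume either the hypothesis of Theorem 1(ii), or those of Theorem 3 with $\theta<1$ and $S\le S_0$. There is a constant $c_2$ such that $x(k)\to0$ whenever the static scene vanishes on the ball of radius $c_2\sqrt{S/N}$ about the target.

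To see this, suppose $s\le\ell_0/2$. Lemma 5 gives $V(k)\le cs$ eventually. From then on, all outputs of the optimal plan, of its shift, and of the comparison plan in the proof of Lemma 4(a) lie in that ball. If $s>\ell_0/2$, a large $c_2$ makes the ball contain every admissible output. In both cases, (3) and Lemma 4(a) eventually hold without their penalty terms. Hence $\ell(k)\to0$ and $V(k)\to0$.

For the plants of Theorem 3(iv) this order of clearance is necessary, since the scene used there vanishes on a ball of radius $\bar y/4$.

**Property 2 (Deadlock with zero avoidance cost).** Lemma 1 of Santos et al. (2024a) asserts that a stationary optimal plan must rest at the minimizer of the offset plus avoidance cost. In Theorem 1(iii) that minimizer is the target, yet the optimal plan rests at $y\ne0$. The lemma therefore fails. The same construction shows that $S$ cannot be replaced in the ISS estimate by the avoidance cost actually incurred. Raising the penalty inside $O$ does not help, because resting remains optimal.

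**Property 3 (Effect of the horizon).** If the penalty height $s$ is held fixed, then $S=(N+2)s$. In the setting of Theorem 3, and while $S\le S_0$, the optimal gain grows like $\sqrt{Ns}$ for $\theta\ge1$ and stays $O(\sqrt s)$ for $\theta<1$. These are bounds on tracking only. The smaller gain arises because the controller accepts a bounded number of penalized samples, so it does not certify collision avoidance.

## 5. Examples

Both examples have $n=m=2$, $B=C=R=I$, $D=0$ and $T=\kappa I$. The set $Z$ is a box centered at the target, and $0\in\operatorname{int}Y_r$.

### 5.1. Planar integrator and one disc

Let $A=Q=I$. Then $\Pi=P_\infty=pI$ with $p=(1+\sqrt5)/2$, so the static threshold is $\kappa=p$. For small $S$, the weight $\kappa=2$ gives $\gamma_N(S)=O(\sqrt{S/N})$. The weight $\kappa=1$ makes $\Lambda(S)$ the disc of radius $p\sqrt S\approx1.618\sqrt S$.

For $\kappa=1$ and small $y\ne0$, take $(1-\iota)p=3/2$ in the proof of Theorem 1(iii). The region is
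$$O=\{z:\ \|z-0.6\,y\|<0.4\,\|y\|\}.$$
The target has clearance $0.2\|y\|$ and can be reached by going around the disc. Nevertheless, for $S\ge c\|y\|^2$, the globally optimal controller stays at $y$ forever, for every horizon. The convergence requested in the Problem of Santos et al. (2024a) thus needs a further hypothesis, such as that of Property 1.

Input limits matter far from the target. If $\|u\|_\infty\le\bar u$ and $y=(y_1,0)$ with $y_1>0$, then
$$W(y,0)\ge\sum_{j\ge0}(y_1-j\bar u)_+^2\ge\frac{y_1^3}{3\bar u}.$$
For any $\kappa$, condition (5) therefore fails if $Y_r$ contains such a point with $y_1\ge3\kappa\bar u$.

### 5.2. Oscillator with changing regions

Let $A$ be the rotation by $\pi/2$, and let $Q=\frac{p^2}{1+p}I$ for some $p>0$. Then $\Pi=P_\infty=pI$, $A_\infty=A/(1+p)$ and $\theta=p/\kappa$. With $\xi=\theta/(1+\theta)$,
$$\Phi(\Delta)=\big[A_\infty+\xi(I-A_\infty)\big]+\xi(I-A_\infty)\Delta.$$
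Both coefficient matrices are scaled rotations, and a rotation $\Delta$ aligns them. The joint spectral radius is therefore the sum of their norms:
$$\hat\rho=\sqrt{\xi^2+\frac{(1-\xi)^2}{(1+p)^2}}+\xi\sqrt{1+\frac1{(1+p)^2}}.$$

For $p=0.1$ and $\kappa=0.3$, we get $\theta=1/3$ and $\hat\rho\approx1.064$. For small $S$ and large $N$, static regions then give a gain $O(\sqrt{S/N})$, whereas changing regions give a gain of order $\sqrt S$.

If $\theta$ is fixed and $p\to0$, the limit of $\hat\rho$ is at least $1+(\sqrt2-1)\xi>1$. No margin in the static test alone therefore ensures the smaller gain for changing regions.

## 6. Conclusions

For square linear plants with an admissible, unpenalized target and globally optimal solutions, the long-horizon avoidance gain with static regions is decided by comparing the offset cost with the cost of reaching the target. For quadratic offset costs, interior targets and small $S$, the order $\sqrt S$ cannot be improved when $\theta\ge1$. It improves to $\sqrt{S/N}$ when $\theta<1$, and in general no further. Changing regions have their own threshold, $\hat\rho=1$, which can be arbitrarily more demanding.

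Three questions remain open: the critical case $\hat\rho=1$, the uniformity of Theorem 2(ii) over all continuous scenes, and the full class of plants for which $\sqrt{S/N}$ is optimal.

## Appendix. Proof of Lemmas 1 to 5

**Proof (Lemma 1).** The cost is jointly convex in the trajectory and $z$, and the constraints are convex. Hence $W$ is convex.

The equilibria over $Y_r$ form a compact subset of $\operatorname{int}Z$. So there is $r_0>0$ such that a deadbeat law steers $x$ admissibly to $w_z$ in $n$ steps, at cost at most $c\|x-Mz\|^2$, whenever $\operatorname{dist}(z,Y_r)\le r_0$ and $\|x-Mz\|\le r_0$. Put $r=r_0/2$. This proves (b).

Let $x$ and $z$ lie in the $r_0$-neighborhoods of $MY_r$ and $Y_r$. A bounded number of deadbeat moves along a segment of equilibria joins $x$ to $w_z$. Thus $W$ is bounded there, which gives the quadratic upper bound on these larger sets. The first stage cost gives the lower bound.

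At a point of $X'\times Y'$, the function $W$ therefore has a subgradient $g$. Since $W\ge0$, a step of length $t\le r$ along $g$ gives $t\|g\|\le c(\|x-Mz\|+t)^2$. Take $t$ proportional to $\|x-Mz\|$, or let $t\to0$ if $x=Mz$. This proves (a).

For (c) we use the usual turnpike counting argument (see Grüne, 2013). Take an admissible trajectory of cost at most $(1+\eta/2)W(x,z)$. Among its first $L$ states, one satisfies
$$\|x(j)-Mz\|^2\le c(1+\eta)W(x,z)/L.$$
For $L$ large in terms of $\eta$, switching there to the trajectory of (b) is admissible and adds at most $\eta W(x,z)/2$. The resulting plan rests at $w_z$ from time $L_\eta=L+n$ on. Its avoidance cost is at most $L_\eta s+S\varphi(z)$. ∎

**Proof (Lemma 2).** The upper bound follows from (7) by letting $N\to\infty$ and then $\eta\to0$. In particular, $V$ is bounded on $X'$ uniformly in large $N$. For each $\delta>0$, the number of samples with $\|y(j)-a\|>\delta$ is then bounded independently of $N$. Since $\varphi$ is uniformly continuous on the admissible outputs, the avoidance cost equals $S\varphi(a)+o(1)$. The dynamic term is at least $\max\{\ell,W(x,a)\}$, which gives the lower bound. ∎

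**Proof (Lemma 3).** The initial states satisfy $x_i\to My$. Combine $V_{of}(a_i)\le V_i$ with (7), and let $i\to\infty$ and then $\eta\to0$. For $z=0$, where $\varphi_i$ vanishes, this gives $V_{of}(y)\le W(My,0)$. For general $z$, the bound $\varphi_i\le1$ gives $G(y)\le S$.

For a fixed scene, Lemma 2 gives
$$U(y)\le\liminf V_i\le\limsup V_i\le W(My,z)+U(z)\quad\text{for all }z\in Y_r.$$
Hence $y\in\Sigma$, and the choice $z=y$ shows that $V_i\to U(y)$. ∎

**Proof (Lemma 4).** For (a), we move the artificial output toward the target, as in Limon et al. (2018). Let $z=(1-t)a$. For small fixed $t$ and $\ell_0$, Lemma 1(b) applies. Convexity and quadratic growth of $V_{of}$ give
$$V\le c\ell+ct^2\|a\|^2+(1-t)V_{of}(a)+S\le c\ell+(1-t/2)V_{of}(a)+S.$$
Since $V_{of}(a)\le V$, part (a) follows.

For (b), Lemma 1(a) and Young's inequality give
$$W(x,0)\le W(Ma,0)+c\|x\|\,\|x-Ma\|\le(1+\eta)W(Ma,0)+c_\eta\ell.$$
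Fix $\eta$ so that $\vartheta:=(1+\eta)^2/(1+\nu)<1$. For $N\ge L_\eta$, (7) with $z=0$ yields
$$V\le\vartheta V_{of}(a)+c\ell+L_\eta s\le\vartheta V+c(\ell+s).$$
For $n\le N<L_\eta$, use (a) and $S\le(L_\eta+2)s$. ∎

**Proof (Lemma 5).** For fixed $N$ and $S$, the value $V$ is bounded over all feasible states and scenes. For $\|x\|\le r$, Lemma 1(b) with $z=0$ gives $V\le c\|x\|^2+ns$. Together these prove the first statement.

If $\sigma>\ell_0/2$, compactness gives $\|x(k)\|^2\le c\sigma$. Otherwise, let $c_0\ge1$ be such that $V\le c_0(\ell+\sigma)$ whenever $\ell\le\ell_0$, and put $\hat V=V-2c_0\sigma$. By (3),
$$\hat V(k+1)\le\hat V(k)-\min\{\ell_0/2,\ \hat V(k)/c_0\}.$$
As $\hat V$ is bounded above, $\hat V(k+1)_+\le\rho_N\hat V(k)_+$ for some $\rho_N<1$. Therefore
$$V(k)\le c_N\rho_N^k\|x(0)\|^2+(n+2c_0)\sigma.$$
Finally, $\|x\|^2\le c(\ell+V_{of}(a))\le cV$. ∎
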